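# The Minimax Rate of Mixed Optimization with Full and Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed optimization combines $N$ calls to a stochastic oracle with $K$ exact gradients of a smooth convex risk. Mahdavi, Zhang and Jin obtained error $O(1/N)$ with $K=O(\log N)$ and asked whether this is optimal. We determine the minimax error, up to a universal constant, for every $K$ and $N$ when the stochastic oracle returns component gradients. With gradient variance of constant order, the error is $\Theta(N^{-1+2^{-(K+1)}})$ until it reaches $1/N$. Thus each exact gradient halves the gap between the exponents of the slow and fast statistical rates, and no method does better. In this range the same rate is optimal in the original model, where the learner receives $N$ complete loss functions and has unlimited computation. Error $O(1/N)$ therefore takes $\log_2\log_2N+O(1)$ exact gradients in both models. For strongly convex risks with condition number $\kappa$ and fixed $K$, the minimax error is $\Theta((\kappa/N)^K)$. The lower bounds hold for arbitrary randomized algorithms.

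## Introduction

We study the risk minimization problem

$$\min_{x\in\mathcal X}F(x):=\mathbb E_z f_z(x),\qquad \mathcal X=\{x\in\mathbb R^d:\|x\|\le D\},\tag{1}$$

where $z$ is uniform on an arbitrarily large finite set and each loss $f_z$ is convex and smooth. Stochastic gradient descent (SGD) has error $O(1/\sqrt N)$ after $N$ samples. Accelerated gradient descent has error $O(1/K^2)$ after $K$ exact, or *full*, gradients.

Many algorithms use both resources. Variance reduced methods such as SVRG (Johnson and Zhang 2013) correct stochastic gradients with an occasional full gradient. In statistically preconditioned distributed learning (Jordan, Lee and Yang 2019; Hendrikx et al. 2020), a server holds $N$ losses and pays one communication round for each full gradient. There the two costs are not comparable, and $K$ is often very small.

Mahdavi, Zhang and Jin (2013) formalized this setting as *mixed optimization*. Their method, MixedGrad, has error $O(1/N)$ with $O(\log N)$ full gradients, and they left its optimality open (Mahdavi and Jin 2013, Section 6). Faster methods have since been found. To our knowledge, however, the best possible error with a few full gradients was unknown even for $K=1$. With constant variance, the available bounds for that case were $O(N^{-3/4})$ and $\Omega(1/N)$.

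We close this gap. Our contributions are as follows.

- When component gradients are counted, we find the minimax error up to a universal constant, jointly in $K$, $N$, $D$, the variance at the optimum, and the smoothness constants of the losses and of the risk.
- When the oracle returns entire losses, we prove a statistical lower bound that matches the upper bound until the error reaches order $1/N$. For larger $K$, a gap of at most a factor $O(K)$ remains in this model.
- For strongly convex risks and fixed $K$, we show that each full gradient improves the minimax error by a factor of order exactly $\kappa/N$.

**Table 1.** Errors with $N$ component gradients and $K\le N$ full gradients. The smoothness and the radius are $1$, no variance bound is assumed, and $K_0=\log_2\log_2N$.

| | Range of $K$ | Error |
|---|---|---|
| MixedGrad | $K\asymp\log N$ | $O(1/N)$ |
| VRADA (Song, Jiang and Ma 2020) | $K\ge2K_0$ | $O(1/(NK))$ |
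| Implied by Woodworth and Srebro (2016) | all | $\Omega(1/(NK))$ |
| This paper | $K\le K_0$ | $\Theta(N^{-1+2^{-K}})$ |
| This paper | $K\ge K_0$ | $\Theta\big(1/(N(1+K-K_0))\big)$ |

## Related Work

An algorithm for (1) makes at most $K\ge1$ calls to a *full oracle*, which returns $(F(x),\nabla F(x))$. It also makes at most $N\ge1$ calls to one of two stochastic oracles.

- The **gradient oracle** returns $(f_z(x),\nabla f_z(x))$ for an index $z$ and a point $x$ chosen by the algorithm. Indices may be repeated.
- The **function oracle** draws an independent uniform $z$ and returns the whole function $f_z$. This is the oracle of Mahdavi, Zhang and Jin.

Calls may be interleaved adaptively. Query points and the output lie in $\mathcal X$. The dimension is unrestricted.

Variance reduced methods compute a full gradient at a snapshot $\tilde x$ and then use the unbiased estimator

$$g_z(x)=\nabla f_z(x)-\nabla f_z(\tilde x)+\nabla F(\tilde x).\tag{2}$$

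Allen-Zhu (2017) bounded its variance by a Bregman divergence and cancelled that divergence with momentum toward $\tilde x$. We use the form of this momentum with one auxiliary sequence, as in Liu, Shang and Cheng (2017). Song, Jiang and Ma (2020) found that the weights of such a scheme can initially grow superlinearly, so that $O(\log\log N)$ epochs reach the accelerated phase. Our upper bound combines these ideas with a warm start and unequal epoch lengths. The main novelty of this paper is the lower bound.

For sums of $n$ losses with $L$-Lipschitz gradients, Woodworth and Srebro (2016) proved that $\Omega(n+\sqrt{nLD^2/\epsilon})$ component queries are needed for error $\epsilon$. Taking $n\asymp N/K$ gives the third row of Table 1. Together with VRADA, this already determines the rate in that table for $K\ge2K_0$. It does not determine the rate for smaller $K$, and it does not apply to the function oracle. For $n\gg\kappa$, Hannah et al. (2018) obtained matching finite-sum bounds within a class of oblivious algorithms.

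## An Accelerated Mixed Gradient Method

We assume that each $f_z$ is convex and $L$-smooth on $\mathbb R^d$, and that $F$ is $L_F$-smooth with $0<L_F\le L$. Let $x^*$ be a minimizer of (1), let $F^*=F(x^*)$, and assume

$$\mathbb E\|\nabla f_z(x^*)-\nabla F(x^*)\|^2\le\sigma^2,\qquad \sigma\in[0,\infty].$$

The rates depend on three derived quantities:

$$\Gamma=\max\Big\{2,\ \min\Big\{\frac{NL_F}{L},\frac{\sigma\sqrt N}{LD}\Big\}\Big\},\qquad K_0=\log_2\log_2\Gamma,\qquad S=1+(K-K_0)_+.\tag{3}$$

Roughly, $K_0$ full gradients are needed to reach error $LD^2/N$, and $S$ counts the remaining ones. We write $\Pi$ for projection onto $\mathcal X$, and $c,C$ for positive universal constants.

### The General Convex Case

Suppose that $N>128K$. Otherwise accelerated gradient descent will suffice.

The method starts with $\lfloor N/4\rfloor$ steps of averaged projected SGD from $0$, with the step size of Lemma 1 below. There are two variants.

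- If $\sigma\sqrt N/(LD)\le NL_F/L$, it uses the estimator $\nabla f_z(x)$, and we set $k_0=0$.
- Otherwise it uses (2) with snapshot $0$, and we set $k_0=1$.

Thus $k_0$ is the number of full gradients spent on the warm start. Let $k_1=\min\{K,\lfloor K_0\rfloor+1\}$. The epoch lengths are

$$m_k=\big\lfloor N2^{k-k_1}/16\big\rfloor\quad(k\le k_1),\qquad m_k=\Big\lfloor \frac{N}{8(K-k_1)}\Big\rfloor\quad(k>k_1).\tag{4}$$

Early epochs are short because each later epoch takes a square root of their effect.

> **Algorithm 1.** Accelerated mixed gradient method
>
> **Initialize:** $\tilde x$ is the warm start, $u=0$, and $A_{k_0}=N\Gamma^{-2^{-k_0}}$.
>
> **For** $k=k_0+1,\dots,K$:
> 1. Set $A_k=A_{k-1}+\sqrt{m_kA_{k-1}/2}$, $\ \theta=1-A_{k-1}/A_k$, and $\eta=(A_k-A_{k-1})/(Lm_k)$.
> 2. Query $\nabla F(\tilde x)$. Set $u_0=u$ and $x_0=(1-\theta)\tilde x+\theta u_0$.
> 3. For $t=1,\dots,m_k$, draw a uniform $z_t$. With $g$ as in (2), set $u_t=\Pi(u_{t-1}-\eta g_{z_t}(x_{t-1}))$ and $x_t=(1-\theta)\tilde x+\theta u_t$.
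> 4. Set $\tilde x=\frac1{m_k}\sum_{t=1}^{m_k}x_t$ and $u=u_{m_k}$.
>
> **Output:** $\tilde x$.

The method uses $K$ full gradients. It takes at most $N/4+N/8+N/8$ stochastic steps, each with one sample and at most two component gradients. It is therefore admissible for both oracles.

### The Strongly Convex Case

Here $F$ is $\mu$-strongly convex, $\kappa=L/\mu$, $F(0)-F^*\le\Delta$, and $D=\sqrt{2\Delta/\mu}$. We take $L_F=L$ and $\sigma=\infty$. The method has $K$ epochs. Each epoch computes one full gradient at the current point. It then runs SGD with the estimator (2) in stages of doubling length, as in Hazan and Kale (2014), keeping the snapshot fixed across the stages.

## Convergence Analysis and Lower Bounds

Let $\mathcal E_{\rm grad}$ and $\mathcal E_{\rm fun}$ be the minimax values of $\mathbb EF(\hat x)-F^*$ under the two stochastic oracles. The infimum is over randomized algorithms. The supremum is over all dimensions, index sets and losses that satisfy the assumptions. All proofs are in the Supplementary Material.

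The upper bounds rest on two lemmas.

**Lemma 1.** *Let $g_z(x)$ be either $\nabla f_z(x)$ or the estimator (2). Suppose that $x_0\in\mathcal X$, $\mathbb E\|x_0-x^*\|^2\le r^2$ and $\mathbb E\|g_z(x^*)-\nabla F(x^*)\|^2\le\tau^2$, where $x_0$ and the snapshot may be random. Using fresh samples, run $x_t=\Pi(x_{t-1}-\eta g_{z_t}(x_{t-1}))$ for $M$ steps with $\eta=\min\{1/(8L),\,r/(2\tau\sqrt M)\}$. Then the average $\bar x$ of $x_1,\dots,x_M$ satisfies*

$$\mathbb EF(\bar x)-F^*\le \frac{9Lr^2}M+\frac{4\tau r}{\sqrt M}.$$

**Lemma 2.** *In Algorithm 1, the expected value of $A_k(F(\tilde x)-F^*)+\frac L2\|u-x^*\|^2$ after epoch $k$ is nonincreasing in $k\ge k_0$.*

### Upper Bound

**Theorem 1.** *The better of Algorithm 1 and accelerated gradient descent gives*

$$\max\{\mathcal E_{\rm grad},\mathcal E_{\rm fun}\}\le CD^2\min\Big\{\frac{L_F}{K^2},\ \frac{L\,\Gamma^{2^{-K}}}{NS}\Big\}.$$

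### A Family of Hard Instances

We place a chain of variables on every root-to-leaf path of a tree. A full gradient advances one level along all paths, while a single loss contains only one outgoing edge at each node. Each node also carries many decoy coordinates, so that reading an entire loss does not show which coordinates matter.

**Parameters.** Fix a depth $J$, positive integers $n_1,\dots,n_J$, and positive numbers $\beta_1,\dots,\beta_J$ and $y_0,\dots,y_J$ such that

$$t_j:=\beta_jy_{j-1}-y_j\ge0.$$

For a small $\gamma>0$, let $\psi(t)=\frac12(t-\gamma)_+^2$. Define $\lambda_j$ by

$$\lambda_jy_j=\frac{\psi'(t_j)}{n_j}-\frac{\beta_{j+1}\psi'(t_{j+1})}{n_{j+1}},\tag{5}$$

where the last term is omitted for $j=J$.

**Coordinates.** Let $W_j=[n_1]\times\dots\times[n_j]$ be the set of words of length $j$. For $w\in W_j$, let $w^-$ be $w$ without its last letter $w_j$. Given a large integer $P$, the vector $x$ has a coordinate $x_{w,p}$ for every $w\in W_j$, $1\le j\le J$, and $p\in[P]$. Write $x^{(j)}$ for the block at level $j$, and set

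$$v_{w,p}=\sqrt{|W_j|}\;x_{w,p}.$$

At the root we use the constants $v_{\emptyset,1}=y_0$ and $v_{\emptyset,p}=0$ for $p\neq1$.

**Losses.** Each nonempty word $w$ has a permutation $\pi_w$ of $[P]$. For $z\in W_J$, define

$$f_z(x)=\sum_{j=1}^J\Bigg[\frac1{|W_j|}\sum_{\substack{w\in W_j\\ w_j=z_j}}\ \sum_{p=1}^P\psi\big(\beta_jv_{w^-,p}-v_{w,\pi_w(p)}\big)+\frac{\lambda_j}2\|x^{(j)}\|^2\Bigg].\tag{6}$$

We call each $\psi$ term a *link*. The *true pointers* are $p_\emptyset=1$ and $p_w=\pi_w(p_{w^-})$. For a leaf $\omega\in W_J$ with prefixes $\omega^j$, we abbreviate $v_j=v_{\omega^j,\,p_{\omega^j}}$. Finally, let

$$\ell=\max\Big\{\max_j\frac1{n_j},\ \max_j\lambda_j,\ \max_{j\ge2}\frac{\beta_j^2}{n_j}\Big\},\qquad Y^2=\sum_{j=1}^Jy_j^2.$$

**Lemma 3.** *Suppose that all $\lambda_j\ge0$ and $\ell\le1$.*

*(a) Each $f_z$ is $5$-smooth and $(\min_j\lambda_j)$-strongly convex, and $F$ is $5\ell$-smooth.*

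*(b) The point $x^*$ with $v_{w,p}=y_j\mathbf 1\{p=p_w\}$ for $w\in W_j$ is a global minimizer of $F$. It satisfies*

$$\|x^*\|=Y,\qquad \mathbb E\|\nabla f_z(x^*)\|^2\le\sum_j\frac{t_j^2}{n_j},\qquad F(0)-F^*\le\frac{\beta_1y_0y_1}{n_1}.$$

*(c) For every $x$ and a uniform leaf $\omega$,*

$$F(x)-F^*\ge\mathbb E_\omega\Big[\sum_j\frac{\lambda_j}2(v_j-y_j)^2+\sum_{j:\,t_j=0}\frac1{n_j}\psi(\beta_jv_{j-1}-v_j)\Big].$$

**Lemma 4.** *Let $a\ge1$ be an integer with $J\ge K+a$. Assume $\min_jn_j\ge8N/a$ for the gradient oracle, or $N\sum_j1/n_j\le a/2$ for the function oracle. Draw the permutations and the leaf $\omega$ independently and uniformly. For every $\rho<\infty$ and all sufficiently large $P$, the output of any algorithm whose queries and output have norm at most $\rho$ satisfies*

$$\Pr\big(|v_J|\le y_J/4\big)\ge1/3.$$

The case $a=1$ loses no constant factor in the number of levels. This is what allows us to identify the exponent of $N$ exactly.

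### Matching Lower Bound

**Theorem 2.** *For all $K,N\ge1$ and all parameter values,*

$$\mathcal E_{\rm grad}\ge cD^2\min\Big\{\frac{L_F}{K^2},\frac{L\,\Gamma^{2^{-K}}}{NS}\Big\},\qquad \mathcal E_{\rm fun}\ge cD^2\min\Big\{\frac{L_F}{K^2},\frac{L\,\Gamma^{2^{-K}}}{NS^2}\Big\}.$$

Theorems 1 and 2 determine $\mathcal E_{\rm grad}$ up to a universal constant. They also determine $\mathcal E_{\rm fun}$ whenever $K\le K_0+O(1)$.

**Remark 1.** Let $L=L_F=D=\sigma=1$ and $N\ge4$, so that $\Gamma=\sqrt N$. For $K\le K_0$, both minimax errors are $\Theta(N^{-1+2^{-(K+1)}})$. One, two and three exact gradients improve the classical rate $N^{-1/2}$ to $N^{-3/4}$, $N^{-7/8}$ and $N^{-15/16}$, and no further.

**Remark 2.** The error $O(1/N)$ of MixedGrad requires $\log_2\log_2N-O(1)$ full gradients under either oracle, and $\log_2\log_2N$ suffice. With its budget $K\asymp\log N$, the error $\mathcal E_{\rm grad}$ has order $1/(N\log N)$, while $\mathcal E_{\rm fun}$ lies between orders $1/(N\log^2N)$ and $1/(N\log N)$. In particular, no polynomial improvement on $1/N$ is possible with that budget.

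### The Rate under Strong Convexity

**Theorem 3.** *In the strongly convex setting, let $N\ge\kappa\ge40$. Under either oracle, the minimax error $\mathcal E$ satisfies*

$$\frac\Delta{50}\Big(\frac{\kappa}{640KN}\Big)^K\le\mathcal E\le\Delta\Big(\frac{4104\,\kappa K}{N}\Big)^K.$$

Hence $\log(\Delta/\mathcal E)=(1+o(1))\,K\log(N/\kappa)$ whenever $\log(2K)=o(\log(N/\kappa))$.

### Connections to Related Work

The proof of Lemma 4 allows a full call to return the value and gradient of *every* loss at the query point. The function-oracle bounds therefore cover all distributed methods in which a server stores $N$ random losses and the workers report gradients at one broadcast point per round. The bounds also survive enlarging the query region to any fixed radius.

Lee et al. (2017) studied accelerated variance reduction with fresh data in each round. Under interpolation and with repeated access to samples, Novoselov et al. (2026) obtained a term of order $D^2\min\{L_F,L/m\}/K^2$ for $K$ rounds of $m$ local steps. This agrees with our case $\sigma=0$, $N=mK$. Jin, Karmarkar, Sidford and Wang (2025) showed that samples can be reused across subproblems, so that about $\sqrt{\kappa/N}$ full gradients suffice for $N\le\kappa$, up to polylogarithmic factors. Their tradeoff has the shape of our $S^2$ bound, but those factors conceal the range of small $K$.

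Several ingredients of (6) have precedents. Chain functions go back to Nesterov (2004), and links with a flat region were used by Woodworth and Srebro (2016). The permutations create a pointer chasing problem (Nisan and Wigderson 1993). Rudomanov et al. (2026) hide a chain by a random injection. Exponents involving $2^{-K}$ also arise in batched bandits (Perchet et al. 2016).

## Conclusions

We determined the minimax error of smooth convex optimization with $K$ full gradients and $N$ component gradients. Until the error reaches order $LD^2/N$, unlimited computation on $N$ sampled losses gives no improvement over a method that evaluates two gradients of each. Beyond that point our bounds for the function oracle differ by the factor $S$, and we have not determined the dimension-free rate there.

---

# Supplementary Material

We use three standard facts. Let $V(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$.

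First, Theorem 2.1.5 of Nesterov (2004), applied to each loss, gives

$$\mathbb E\big\|\nabla f_z(x)-\nabla f_z(y)-\nabla F(x)+\nabla F(y)\big\|^2\le\mathbb E\|\nabla f_z(x)-\nabla f_z(y)\|^2\le2L\,V(x,y).\tag{7}$$

Second, if $u^+=\Pi(u-\eta g)$, the optimality condition of the projection gives

$$\langle g,u^+-u\rangle+\frac{\|u^+-u\|^2}{2\eta}\le\langle g,x^*-u\rangle+\frac{\|u-x^*\|^2-\|u^+-x^*\|^2}{2\eta}.\tag{8}$$

Third, the accelerated method of Tseng (2008), started at $0$, evaluates $K$ gradients at points of $\mathcal X$ and has error at most $2L_FD^2/(K+1)^2$.

## Proof of Lemma 1

Write $g_t=g_{z_t}(x_{t-1})$ and $\xi_t=g_t-\nabla F(x_{t-1})$. Smoothness, Young's inequality and $L/2\le1/(4\eta)$ give

$$F(x_t)\le F(x_{t-1})+\langle g_t,x_t-x_{t-1}\rangle+\frac{\|x_t-x_{t-1}\|^2}{2\eta}+\eta\|\xi_t\|^2.$$

By (7), $\mathbb E\|\xi_t\|^2\le2\tau^2+4L\,\mathbb EV(x_{t-1},x^*)$. Let $\delta_t=\mathbb EF(x_t)-F^*$. Applying (8), unbiasedness, convexity and $4L\eta\le1/2$, we obtain

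$$\delta_t\le\frac{\mathbb E\|x_{t-1}-x^*\|^2-\mathbb E\|x_t-x^*\|^2}{2\eta}+2\eta\tau^2+\frac12\mathbb EV(x_{t-1},x^*).$$

Optimality of $x^*$ implies $\mathbb EV(x_t,x^*)\le\delta_t$, and smoothness implies $\mathbb EV(x_0,x^*)\le Lr^2/2$. Summing over $t$ gives

$$\frac1M\sum_{t=1}^M\delta_t\le\frac{r^2}{\eta M}+4\eta\tau^2+\frac{Lr^2}{2M}.$$

The choice of $\eta$ and Jensen's inequality finish the proof. ∎

## Proof of Lemma 2

This is the snapshot momentum argument of Allen-Zhu (2017) and Liu, Shang and Cheng (2017), with the weights of Song, Jiang and Ma (2020).

The definition of $A_k$ gives $\eta=(1-\theta)/(2L\theta)$. Define $g_t$ and $\xi_t$ as above. Since $x_t-x_{t-1}=\theta(u_t-u_{t-1})$, smoothness and Young's inequality yield

$$F(x_t)\le F(x_{t-1})+\theta\langle g_t,u_t-u_{t-1}\rangle+\frac{1-\theta}{2L}\|\xi_t\|^2+\frac{L\theta^2}2\Big(1+\frac1{1-\theta}\Big)\|u_t-u_{t-1}\|^2.$$

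The last coefficient is at most $L\theta^2/(1-\theta)=\theta/(2\eta)$. Apply (8) and take the conditional expectation $\mathbb E_t$ over $z_t$. By (7), $\mathbb E_t\|\xi_t\|^2\le2LV(\tilde x,x_{t-1})$, so

$$\begin{aligned}\mathbb E_tF(x_t)\le{}&F(x_{t-1})+\theta\langle\nabla F(x_{t-1}),x^*-u_{t-1}\rangle+(1-\theta)V(\tilde x,x_{t-1})\\&+\frac\theta{2\eta}\big(\|u_{t-1}-x^*\|^2-\mathbb E_t\|u_t-x^*\|^2\big).\end{aligned}$$

We have $\theta(x^*-u_{t-1})=\theta(x^*-x_{t-1})+(1-\theta)(\tilde x-x_{t-1})$. By convexity and the definition of $V$, the first line on the right is therefore at most $\theta F^*+(1-\theta)F(\tilde x)$.

Subtract $F^*$, average over $t$, and multiply by $A_k$. The claim follows from Jensen's inequality and the identities $A_k(1-\theta)=A_{k-1}$ and $A_k\theta/(2\eta m_k)=L/2$. ∎

## Proof of Theorem 1

Accelerated gradient descent attains the first term of the minimum. If $N\le128K$, then $S\le2K$ shows that the second term is at least $L_F/(256K^2)$, and we are done. Assume $N>128K$.

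**Warm start.** Apply Lemma 1 with $r=D$ and $M=\lfloor N/4\rfloor\ge N/5$. If $k_0=0$, take $\tau=\sigma$. If $k_0=1$, then (7) and $V(0,x^*)\le L_FD^2/2$ allow $\tau^2=LL_FD^2$. In both cases $\tau\sqrt N/(LD)\le\Gamma^{2^{-k_0}}$. Hence the warm start has expected error at most

$$\frac{LD^2}N\big(45+9\Gamma^{2^{-k_0}}\big)\le\frac{54LD^2}{A_{k_0}}.$$

By Lemma 2, the output has expected error at most $55LD^2/A_K$. It remains to bound $A_K$ from below.

**Epochs $k\le k_1$.** Since $\Gamma\le N$ and $N\ge128$, we have $2^{k_1}\le2\log_2N\le N/8$. The argument of the first floor in (4) is thus at least $1$, so $m_k\ge N2^{k-k_1}/32$.

Let $e_k=\log_2(N/A_k)$. The inequality $A_k\ge\sqrt{m_kA_{k-1}/2}$ gives

$$e_k\le\tfrac12(e_{k-1}+k_1-k+6),\qquad e_{k_0}=2^{-k_0}\log_2\Gamma.$$

Because $\sum_{i\ge0}(i+6)2^{-i-1}=7$, it follows that

$$A_{k_1}\ge N\Gamma^{-2^{-k_1}}/128.$$

If $K=k_1$, then $S\le2$ and the theorem follows.

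**Epochs $k>k_1$.** Let $k_2=K-k_1\ge1$. Now $K_0<k_1\le K_0+1$, so $A_{k_1}\ge N/256$ and $S\le3k_2$. Put $\zeta=N/(512k_2)$. Then $A_{k-1}\ge\zeta$ and $m_k/2\ge16\zeta$, which gives

$$A_k\ge A_{k-1}+4\sqrt{\zeta A_{k-1}}\ge\big(\sqrt{A_{k-1}}+\sqrt\zeta\big)^2.$$

Therefore $A_K\ge k_2^2\zeta\ge NS/1536$. Since $\Gamma^{2^{-K}}\ge1$, the theorem follows. ∎

## Proof of Lemma 3

**(a)** Convexity and strong convexity are immediate from (6). Since $\psi$ is $1$-smooth, a displacement $u$ gives a weighted link at level $j$ a Bregman divergence of at most

$$\frac12\Big(\frac{\beta_j}{\sqrt{n_j}}u_{w^-,p}-u_{w,\pi_w(p)}\Big)^2\le\frac{\beta_j^2}{n_j}u_{w^-,p}^2+u_{w,\pi_w(p)}^2.$$

The parent term is absent for $j=1$.

In one loss, each coordinate occurs at most once as a parent and at most once as a child. The Bregman divergence of $f_z$ is therefore at most $(\ell+1+\ell/2)\|u\|^2\le\frac52\|u\|^2$. A coordinate at level $j$ occurs as a child with probability $1/n_j\le\ell$ over $z$. So the divergence of $F$ is at most $\frac52\ell\|u\|^2$. For convex functions these bounds are equivalent to the stated smoothness.

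**(b)** Averaging (6) over $z$ gives $F=\mathbb E_\omega F_\omega$, where

$$F_\omega=\sum_{j,p}\Big[\frac1{n_j}\psi\big(\beta_jv_{\omega^{j-1},p}-v_{\omega^j,\pi_{\omega^j}(p)}\big)+\frac{\lambda_j}2v_{\omega^j,p}^2\Big].$$

For fixed $\omega$, this is a sum over $P$ chains with disjoint variables. Equation (5) says that the chain of true pointers is stationary at $(y_1,\dots,y_J)$. Every other chain has root value $0$ and is minimized at $0$. Hence $\nabla F(x^*)=0$. Clearly $\|x^*\|^2=Y^2$.

At $x^*$, the quadratic terms and the derivatives of links with respect to their parents contribute a vector that does not depend on $z$. At level $j$, the derivatives with respect to children contribute $|W_{j-1}|$ entries of size $\psi'(t_j)/\sqrt{|W_j|}$. Their squared norm is at most $t_j^2/n_j$. The variance of $\nabla f_z(x^*)$ is thus at most $\sum_jt_j^2/n_j$, and its mean is zero.

At $x=0$, only links leaving $(\emptyset,1)$ can have a nonzero derivative. Convexity gives

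$$F(0)-F^*\le-\langle\nabla F(0),x^*\rangle=\psi'(\beta_1y_0)\,y_1/n_1\le\beta_1y_0y_1/n_1.$$

**(c)** Since $\nabla F(x^*)=0$, the gap $F(x)-F^*$ is the expected sum of the Bregman divergences at $x^*$ of the terms of $F_\omega$. All of them are nonnegative. Keep only the quadratic terms of the true chain and its links with $t_j=0$, and use $\psi(0)=\psi'(0)=0$. ∎

## Proof of Lemma 4

**A more informative oracle.** Let $\nu=\min\{y_J/4,\ \gamma/(1+\max_j\beta_j)\}$. A point *touches* $(w,p)$ if $|v_{w,p}|>\nu$. By convention, every point touches $(\emptyset,1)$. A point of norm at most $\rho$ touches at most

$$Q=1+\rho^2|W_J|/\nu^2$$

pairs, and $Q$ does not depend on $P$. If neither end of a link is touched, the link has zero value and zero gradient.

A full call *opens* every nonempty word. A gradient call with index $z$ opens the words $w\in W_j$ with $w_j=z_j$, for all $j$. For each opened word $w$, we reveal $\pi_w(p)$ for all touched $(w^-,p)$, and $\pi_w^{-1}(p)$ for all touched $(w,p)$. These values determine the oracle's answer.

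For the function oracle, we draw all $N$ indices at the start. A word $w\in W_j$ is *free* if $w_j=z_j$ for some sampled $z$. We reveal the whole permutation of every free word, which determines all the sampled losses. Under the gradient oracle no word is free.

It suffices to prove the lemma for algorithms that receive this information.

**Reached words.** Initially the empty word is *reached*. A call reaches $w$ if it opens $w$ and $w^-$ was reached before the call. A free word is reached as soon as its parent is.

Call a query point, or the output, *lucky* if it touches $(w,p_w)$ for a word $w$ not reached beforehand. We claim that for large $P$ a lucky point occurs with probability at most $1/6$.

Consider the first lucky point, with its word $w$, and let $u$ be the shortest unreached prefix of $w$. Then $u$ is not free. Moreover, the pair $(p_{u^-},p_u)$ of $\pi_u$ has not been revealed. Indeed, a call revealing it would have opened $u$ and touched one of its two ends:

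- If it touched $(u,p_u)$, that call was lucky.
- If it touched $(u^-,p_{u^-})$, that call either was lucky or reached $u$.

Both are impossible.

Now fix a step $i$, a word $w$ and a nonempty prefix $u$. Condition on the algorithm's randomness, the sampled indices, all permutations except $\pi_u$, and everything revealed before step $i$. This determines $p_{u^-}$ and the $i$-th point.

If $u$ is not free, at most $Q(K+N)$ pairs of $\pi_u$ have been revealed, and $\pi_u$ is uniform among the permutations containing them. If in addition $\pi_u(p_{u^-})$ is unrevealed, then $p_u$ is uniform on at least $P-Q(K+N)$ values. The pointer $p_w$ is the image of $p_u$ under a bijection fixed by the conditioning. The $i$-th point therefore touches $(w,p_w)$ with conditional probability at most

$$\frac{Q}{P-Q(K+N)}.$$

The number of triples $(i,u,w)$ does not depend on $P$, so a union bound proves the claim.

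**At most half of the leaves are reached on average.** Under the gradient oracle, fix an entire run. It is independent of $\omega$. Each call reaches at most one new prefix of $\omega$. If $\omega$ is reached, at least $J-K\ge a$ gradient calls must each have reached a new prefix.

Fix which $a$ gradient calls are the first to do so. The $i$-th of them acts at level $i$ plus the number of earlier full calls. These levels are distinct and determined by the choice, so $a$ letters of $\omega$ are prescribed. Therefore

$$\Pr(\omega\text{ is reached})\le\binom Na\Big(\frac a{8N}\Big)^a\le\Big(\frac e8\Big)^a\le\frac12.$$

Under the function oracle, each full call reaches at most one new prefix of $\omega$ that is not free. So reaching $\omega$ requires at least $a$ free prefixes. Their expected number is at most $N\sum_j1/n_j\le a/2$, and Markov's inequality again gives the bound $1/2$.

With probability at least $1-\frac12-\frac16=\frac13$, the leaf $\omega$ is unreached and no point is lucky. On this event the output satisfies $|v_J|\le\nu\le y_J/4$. ∎

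## Proof of Theorem 2

Let $\alpha=L_F/L$ and $G(n)=\min\{\alpha n,\ \sigma\sqrt n/(LD)\}$, so that $\Gamma=\max\{2,G(N)\}$.

**Step 1: parameters.** The tree has a head of $h\ge0$ levels and a tail of $s\ge0$ levels, with $J=h+s$. For an integer $n\ge1/\alpha$ and a real $b\ge32$, set $y_0=2^{-h}$ and

$$(n_j,\ y_j,\ \beta_j)=\begin{cases}\big(2^{h-j}n,\ \ 2^{j-h},\ \ \tfrac14b^{2^{h-j}}\big),&1\le j\le h,\\[2pt](n,\ 1,\ 1),&h<j\le J.\end{cases}$$

In the tail, $t_j=\lambda_j=0$ for every $\gamma$. In the head, $t_j=(\beta_j/2-1)y_j>0$, and $\beta_j=4\beta_{j+1}^2$ for $j<h$. At $\gamma=0$, equation (5) gives

$$\lambda_j=\frac{\beta_j/2-1-4\beta_{j+1}(\beta_{j+1}/2-1)}{n_j}=\frac{4\beta_{j+1}-1}{n_j}\quad(j<h),\qquad \lambda_h=\frac{b/8-1}n.$$

Suppose that $h\ge1$, and put $B=4\beta_1=b^{2^{h-1}}$. By continuity, for all small $\gamma>0$ we have $0<\lambda_j\le B/n$ in the head and

$$\lambda_h\ge\frac b{16n}\ge\frac1n.$$

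Also, $\beta_j^2\le B$ for $j\ge2$, and $\sum_jt_j^2/n_j\le(\beta_1^2/n)\sum_{j\le h}y_{j-1}^2\le B^2/n$. In particular, $\ell\le B/n$. If $h=0$, then $\ell=1/n$ and the variance at $x^*$ is zero. In all cases $1\le Y^2\le s+2$.

Replace each loss by $x\mapsto\frac{LD^2}{5Y^2}f_z(Yx/D)$. By Lemma 3, the rescaled instance satisfies all our assumptions provided that

$$h=0\qquad\text{or}\qquad B\le G(n).\tag{9}$$

Points of $\mathcal X$ correspond to unscaled points of norm at most $\rho=Y$.

**Step 2: error on a leaf with $|v_J|\le1/4$.** If $s=0$, the bracket in Lemma 3(c) is at least $\frac{\lambda_h}2(\frac34)^2\ge b/(64n)$.

If $s\ge1$, take also $\gamma\le1/(4s)$. Then

$$|1-v_h|+\sum_{j>h}(v_{j-1}-v_j-\gamma)_+\ge1-|v_J|-s\gamma\ge\frac12,$$

where the first term vanishes if $h=0$. By the Cauchy–Schwarz inequality, the bracket is at least $1/(8n(s+1))$.

Consequently, whenever (9) and the hypotheses of Lemma 4 hold, the minimax error is at least

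$$\frac{cLD^2b}n\quad\text{if }s=0,\qquad\qquad\frac{cLD^2}{ns^2}\quad\text{if }s\ge1.\tag{10}$$

To check those hypotheses we use $\min_jn_j=n$ and $\sum_j1/n_j\le(2+s)/n$.

**Step 3: the case $\Gamma^{2^{-K}}\ge32$.** Choose

$$h=K+1,\quad s=0,\quad a=1,\quad n=8N,\quad b=\Gamma^{2^{-K}}.$$

Then $B=\Gamma=G(N)\le G(n)$, which also implies $n\ge1/\alpha$. Lemma 4 applies to both oracles. By (10), the error is at least $cLD^2\Gamma^{2^{-K}}/N$, which proves both bounds.

**Step 4: the case $\Gamma^{2^{-K}}<32$.** Here $K>K_0-3$. Choose $b=32$ and

$$h=\begin{cases}\lfloor K_0\rfloor-3,&\text{if }K_0>10\text{ and }K<2K_0,\\0,&\text{otherwise,}\end{cases}\qquad a=K-h,\qquad s=2a.$$

Then $a\ge1$ and $J=K+a$.

We also have $a\le\min\{K,10S\}$. If $h>0$, then $a\le S+3$. If $h=0$, then either $K_0\le10$, so $K\le S+9$, or $K\ge2K_0$, so $K\le2S$.

Set

$$n=\big\lceil\max\{8N/a,\ 1/\alpha\}\big\rceil\ \text{ for the gradient oracle},\qquad n=\big\lceil\max\{8N,\ 1/\alpha\}\big\rceil\ \text{ for the function oracle}.$$

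Lemma 4 applies in both cases. For the function oracle, this is because $N(2+2a)/n\le a/2$.

It remains to check (9) when $h>0$. In that case

$$\log_2B=5\cdot2^{h-1}\le\tfrac5{16}\log_2\Gamma,\qquad a\le2K_0\le\sqrt\Gamma.$$

Hence $G(n)\ge G(N/a)\ge\Gamma/a\ge\sqrt\Gamma\ge B$.

Now (10) gives

$$\mathcal E_{\rm grad}\ge cD^2\min\Big\{\frac{L_F}{a^2},\frac L{Na}\Big\},\qquad\mathcal E_{\rm fun}\ge cD^2\min\Big\{\frac{L_F}{a^2},\frac L{Na^2}\Big\}.$$

The theorem follows from $a\le\min\{K,10S\}$ and $\Gamma^{2^{-K}}<32$. ∎

## Proof of Theorem 3

**Upper bound.** If $N/K<2052\kappa$, the output $0$ suffices. Otherwise let $I\ge0$ be the largest integer with $2052\,\kappa2^I\le N/K$.

Consider an epoch whose snapshot has expected error at most $\Delta'$. By (7), the estimator (2) satisfies the hypothesis of Lemma 1 with $\tau^2=2L\Delta'$. Starting from the snapshot, run $I$ consecutive stages of the method in Lemma 1. Stage $i$ has $M_i=\lceil512\,\kappa2^i\rceil$ steps.

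Suppose that stage $i$ starts with expected error at most $\delta=2^{1-i}\Delta'$. Strong convexity allows $r^2=2\delta/\mu$, and $M_i\ge1024\kappa\Delta'/\delta$. The stage therefore ends with expected error at most

$$\frac{18\kappa\delta}{M_i}+8\sqrt{\frac{\kappa\Delta'\delta}{M_i}}\le\frac{18\delta}{1024}+\frac\delta4\le\frac\delta2.$$

The epoch uses one full gradient and at most $2\sum_iM_i\le2052\,\kappa2^I\le N/K$ component gradients. It multiplies the error bound by $2^{-I}\le4104\,\kappa K/N$. Running $K$ epochs proves the upper bound.

**Lower bound.** In (6), choose

$$J=K+1,\qquad n_j=n=8NK,\qquad\beta_j=\beta=\sqrt{20n/\kappa}\ge1,\qquad y_j=q^j,\qquad q=\frac1{2\beta}.$$

At $\gamma=0$, equation (5) gives $\lambda_j=(\beta^2-\frac12)/n$ for $j<J$, and $\lambda_J=(2\beta^2-1)/n$. For small $\gamma>0$, it follows that

$$\frac5\kappa\le\lambda_j\le\frac{40}\kappa\le1\quad\text{for all }j,\qquad\lambda_J\ge\frac{\beta^2}{2n},\qquad\ell\le1.$$

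By Lemma 3, the losses are $5$-smooth and $(5/\kappa)$-strongly convex, and $F(0)-F^*\le1/(2n)$.

Lemma 4 applies with $a=1$ for both oracles. Together with Lemma 3(c), it gives expected error at least

$$\frac13\cdot\frac{\lambda_J}2\Big(\frac{3q^{J}}4\Big)^2\ge\frac{3q^{2K}}{256\,n},\qquad\text{where }q^2=\frac\kappa{640NK}.$$

Finally, replace each loss by $x\mapsto\frac{LR^2}5f_z(x/R)$, where $LR^2/5=2n\Delta$, and take $\rho=D/R$ in Lemma 4. The new losses are $L$-smooth and $\mu$-strongly convex, and the initial gap is at most $\Delta$. In particular, the minimizer lies in $\mathcal X$. The expected error is at least $\frac3{128}\Delta q^{2K}\ge\frac1{50}\Delta q^{2K}$. ∎
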